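# A fourth-root law for Gaussian and worst-case bootstrap penalties under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies penalized minimization of the prequential risk when the quadratic variation of the estimation error need not converge. The losses are bounded by one and span a space of dimension $d$, and the sample size is $n\ge d$. Suppose that the Gaussian penalty, or the largest wild bootstrap penalty over all samples, is at most $P\in[1,\sqrt d]$. Then the expected uniform estimation error is at most a constant times $d^{1/4}\sqrt{P/n}$. For all large $d$, an example shows that this order is attained and that no selection rule can avoid it. Independent data give $P/\sqrt n$. If only the bootstrap penalty of the observed sample is at most $P$, and $n\ge16d^3$, we obtain the high probability bound $(Pd\ln d)^{1/3}/\sqrt n$, up to a constant. In this last case a gap remains between the exponents $1/4$ and $1/3$.

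**Keywords** Decoupling · Prequential risk · Random penalty · Tree code · Wild bootstrap

## 1 Introduction

This paper finds the worst-case error of Gaussian penalization when nothing is assumed about the dependence in the data. The class of losses is bounded and finite dimensional. The lower bound comes from an example in which the wild bootstrap penalty is small on every possible sample.

Rademacher and bootstrap penalties were developed for independent observations (Koltchinskii 2001; Bartlett et al. 2002; Fromont 2007). Sancetta (2010) extended the wild bootstrap penalty to dependent heterogeneous data by measuring risk through one step conditional expectations. For bounded losses, his asymptotic result rests on two assumptions: a finite entropy integral in the uniform distance, and convergence of the quadratic variation to a nonrandom limit. The first is automatic for a bounded class of finite dimension. The second is the only restriction on the dependence, and it can fail when the regressors are chosen from past responses. We ask how far it can be weakened.

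Some loss is known to be necessary. Uniform martingale deviations are governed by sequential complexities (Rakhlin et al. 2015). For $d$ threshold functions these exceed the classical ones by a factor of order $\sqrt{\ln d}$. The same order holds for the dyadic decoupling constant of $\ell_\infty^d$ (Cox and Geiss 2021). Foster et al. (2017) related the best constant in comparisons with the empirical Rademacher complexity to the geometry of the class, and listed constants that are at most polylogarithmic in the dimension for standard norms. The two sided UMD constant can grow as a power of the dimension (Qiu 2012), but this gives no lower bound for the one sided comparison needed here. In the other direction, comparison with a Euclidean norm bounds the loss by $\sqrt d$. To our knowledge, earlier work leaves the loss for general $d$ dimensional classes between $\sqrt{\ln d}$ and $\sqrt d$.

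We show that the exponent is $1/4$ for the Gaussian penalty and, when $n\ge d$, for the worst-case bootstrap penalty. The bound also says how accurately the quadratic variation must stabilize. For the bootstrap penalty of the observed sample we place the exponent between $1/4$ and $1/3$, the upper bound requiring $n\ge16d^3$. We do not determine it.

Section 2 states the results. Section 3 describes the example. Section 4 contains the proofs.

### 1.1 Background

#### 1.1.1 Prequential risk

Let $Z_1,\dots,Z_n$ be random elements of a space $\mathcal Z$, with an arbitrary joint law. Write $\mathbb E_{i-1}$ for expectation given $Z_1,\dots,Z_{i-1}$. For a loss $f$, put

$$
\mathcal R(f)=\frac1n\sum_{i=1}^n\mathbb E_{i-1}f(Z_i),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^nf(Z_i),\qquad Y_n(f)=\sqrt n\,[\mathcal R(f)-\mathcal R_n(f)].
$$

A penalty for a class $\mathfrak F$ should bound $\sup_{f\in\mathfrak F}Y_n(f)$. With $\xi_i(f)=\mathbb E_{i-1}f(Z_i)-f(Z_i)$, Condition 1(ii) of Sancetta (2010) requires a nonrandom $\sigma$ such that

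$$
\frac1n\sum_{i=1}^n\xi_i(f)\xi_i(g)\xrightarrow{p}\sigma(f,g),\qquad f,g\in\mathfrak F. \tag{1}
$$

#### 1.1.2 Three penalties

For a nonnegative quadratic form $q$ on the span of $\mathfrak F$, let $\mathbb G_q$ be the centered linear Gaussian process with variance $q$. Put $w(q)=\mathbb E\sup_{f\in\mathfrak F}\mathbb G_q(f)$. The forms of interest are

$$
\sigma_n(g)=\mathbb EY_n(g)^2,\qquad S_n(g)=\frac1n\sum_{i=1}^ng(Z_i)^2 .
$$

They define

$$
pen_n^G=w(\sigma_n),\qquad pen_n=w(S_n),\qquad \overline{pen}_n=\sup_{(Z_1,\dots,Z_n)\in\mathcal Z^n}pen_n .
$$

The first is the finite sample version of Sancetta's Gaussian penalty. The second is his wild bootstrap penalty with standard normal weights $\pi_i$, that is, the conditional mean of $\sup_fn^{-1/2}\sum_i\pi_if(Z_i)$ given the data. The third is its largest possible value. For independent data, symmetrization gives $\mathbb E\sup_fY_n(f)\le\sqrt{2\pi}\,\mathbb E\,pen_n$.

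## 2 Risk minimization without a stable quadratic variation

The symbol $\lesssim$ denotes inequality up to an absolute constant. Only the following condition is used.

**Condition 1** *The functions in $\mathfrak F$ are measurable and bounded by one in absolute value. Their linear span $\mathcal V$ has dimension at most $d$, where $d\ge2$.*

To measure the departure from (1), define

$$
Q_n(g)=\frac1{3n}\sum_{i=1}^n\left[\xi_i(g)^2+2\,\mathbb E_{i-1}\xi_i(g)^2\right],\qquad \Delta_n=\mathbb E\sup_{f,g\in\mathfrak F}\left[Q_n(f-g)-\sigma_n(f-g)\right].
$$

*Remark 1* We have $\mathbb EQ_n=\sigma_n$ and $0\le\Delta_n\le16$. The averages of $\xi_i^2$ and of $\mathbb E_{i-1}\xi_i^2$ differ by an average of bounded martingale differences. Hence (1) implies $\Delta_n\to0$ under Condition 1.

**Theorem 1** *Under Condition 1, for every process and every $n$,*

$$
\mathbb E\sup_{f\in\mathfrak F}Y_n(f)\lesssim pen_n^G+\sqrt{pen_n^G}\,(d\Delta_n)^{1/4}. \tag{2}
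$$

*In particular, the left side is $\lesssim d^{1/4}\sqrt{pen^G_n}$. If $n\ge d$, then $pen_n^G\le17\,\overline{pen}_n$.*

The main result is that these bounds cannot be improved.

**Theorem 2** *There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $1\le P\le\sqrt d$, there is a finite class satisfying Condition 1 such that:*

(i) *$\overline{pen}_n\le P$ and $pen_n^G\le P$ for every $n$ and every process;*

(ii) *for every $n\ge d$ there is a process for which $\sup_fY_n(f)$ is nonnegative and, with probability at least $1/2$,*

$$
\sup_{f\in\mathfrak F}Y_n(f)\ge c\,d^{1/4}\sqrt P .
$$

*Remark 2* The power of $\Delta_n$ in (2) is also sharp. Let $0<\Delta\le1$ and $\sqrt\Delta\le p\le\sqrt{d\Delta}$. Take $P=p/\sqrt\Delta$ in Theorem 2 and multiply the class by $\sqrt\Delta/4$. Then $\Delta_n\le\Delta$ and all three penalties are at most $p$, while $\mathbb E\sup_fY_n(f)\gtrsim\sqrt p\,(d\Delta)^{1/4}$. So (1) can be relaxed to $\Delta_n\lesssim(pen_n^G)^2/d$ at the cost of a constant factor, and in general no further.

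The loss affects every method of selection.

**Corollary 1** *Let $d\ge d_0$, $1\le P\le\sqrt d$ and $n\ge d$. Then, up to absolute constants in both directions,*

$$
\sup_{\mathfrak F}\ \inf_{\hat f}\ \sup_{\mathbb P}\ \mathbb E\Big[\mathcal R(\hat f)-\inf_{f\in\mathfrak F}\mathcal R(f)\Big]\asymp d^{1/4}\sqrt{\frac Pn}.
$$

*Here $\mathfrak F$ ranges over classes satisfying Condition 1 with $\overline{pen}_n\le P$. The rule $\hat f$ takes values in $\mathfrak F$ and may be randomized, and $\mathbb P$ ranges over all laws of the sample.*

For independent data the same quantity is $\lesssim P/\sqrt n$.

### 2.1 Bootstrap penalty estimators

The Gaussian penalty depends on the unknown law, and $\overline{pen}_n$ ignores the data. The next bound uses only the observed sample.

**Theorem 3** *Suppose Condition 1 holds and $n\ge16d^3$. There is an absolute constant $C$ such that, for every process and every $\tau>0$, with probability at least $1-e^{-\tau}$,*

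$$
\sup_{f\in\mathfrak F}|Y_n(f)|\le C\left[(1+pen_n)\,d\ln d\right]^{1/3}+C\sqrt\tau .
$$

**Corollary 2** *Let the compact classes $\mathfrak F_1,\dots,\mathfrak F_K$ satisfy Condition 1 with dimensions $d_k$, and let $n\ge16\max_kd_k^3$. Put $p_k=C[(1+pen_n(\mathfrak F_k))d_k\ln d_k]^{1/3}$. Let $\hat f$ minimize $\mathcal R_n(f)+p_k/\sqrt n$ over $k$ and $f\in\mathfrak F_k$. For every process and $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$
\mathcal R(\hat f)\le\min_k\left\{\inf_{f\in\mathfrak F_k}\mathcal R(f)+\frac{2p_k}{\sqrt n}\right\}+2C\sqrt{\frac{\tau+\ln K}n}.
$$

Theorem 2 shows that the power $1/3$ of $d$ in Theorem 3 cannot be lowered below $1/4$.

### 2.2 A few remarks on Theorem 2

**Other weights.** Centered weights bounded by $B$ give a penalty of at most $B\sqrt{\pi/2}\,pen_n$, by the contraction principle. Restricting the supremum to a set of bootstrap refits, as in Sect. 2.2 of Sancetta (2010), can only decrease the penalty. The example therefore applies to these versions too.

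**A single process.** The class in Theorem 2 does not depend on $n$. Run the process in (ii) afresh between times $n_l$ and $n_{l+1}=n_l^3$. The first $n_l$ observations change $Y_{n_{l+1}}$ by at most $2n_l^{-1/2}$. Hence one fixed process has $\limsup_n\mathbb E\sup_fY_n(f)\gtrsim d^{1/4}\sqrt P$.

**Sequential complexity.** In the example, $\sup_fY_n(f)$ is a Rademacher supremum along a predictable design. Conversely, Theorem 1 applies to the functions $(y,z)\mapsto yf(z)$ with $y=\pm1$. So, in the range of Corollary 1, $d^{1/4}\sqrt{P/n}$ is the order of the largest sequential Rademacher complexity of a class whose worst-case Gaussian complexity is at most $P/\sqrt n$.

## 3 The example

Predictable designs on a binary tree are the usual way to separate martingales from independent sums (Pisier 2016; Rakhlin et al. 2015). A tree of depth $h$ with orthogonal labels needs dimension about $2^h$. We label it instead by random vectors, in the manner of a tree code (Schulman 1996), and use dimension of order $h^2$. Random projections have been used in a related way to approximate the threshold matrix entrywise (Alon et al. 2013). Here the task is to control the Gaussian penalty under all designs at once.

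For $1\le j\le h$, call the words in $\{-1,1\}^{j-1}$ the nodes of level $j$. A path $\theta\in\{-1,1\}^h$ passes through the nodes $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$. A subtree $T$ is a nonempty set of nodes closed under taking parents, and $T_j$ is its part at level $j$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm.

**Lemma 1** *There is an absolute integer $\kappa$ such that, for every $h$ and $m=\kappa h$, the nodes can be labelled by vectors $b_v\in\mathbb R^m$ with the following properties.*

(i) *$1/2\le|b_v|\le2$ for all $v$.*

(ii) *For every subtree $T$ there is a decomposition $b_v=a_v+e_v$, $v\in T$, depending on $T$, such that*

$$
\Big\|\sum_{v\in T_j}a_va_v'\Big\|_{op}\le8\Big(1+\frac{|T_j|}m\Big)\quad\text{for all }j,\qquad\sum_{v\in T}|e_v|^2\le\frac{6|T|}m .
$$

Fix such labels and put $u_j(\theta)=\theta_j\,b_{\theta_{<j}}$. The next lemma is the key estimate. It says that the labels along a path cannot be well correlated with Gaussian noise, even if the path is chosen after seeing the noise.

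**Lemma 2** *Let $\gamma_1,\dots,\gamma_h$ be independent standard Gaussian vectors in $\mathbb R^m$. If the path $\theta$ is any measurable function of them, then*

$$
\sum_{j=1}^h\big\|\mathbb E[\gamma_ju_j(\theta)']\big\|_F^2\lesssim1 .
$$

The class uses $r$ copies of the tree. An observation is $z=(k,j,x,y)$, where $k\le r$, $j\le h$, $x\in\mathbb R^m$ with $|x|\le1$, and $y=\pm1$. For $\boldsymbol\theta=(\theta^1,\dots,\theta^r)$, define

$$
f_{\boldsymbol\theta}(z)=-\tfrac12\,y\,\langle u_j(\theta^k),x\rangle. \tag{3}
$$

These functions are bounded by one and span at most $rhm$ dimensions. Adding one to (3) gives the absolute loss of a linear predictor of $y$. The example is thus a constrained regression problem.

The process has $N=rh$ stages, each of length $L=\lfloor n/N\rfloor$, indexed by $(k,j)$ in lexicographic order. The responses $y_i$ are independent fair signs. During stage $(k,j)$ the regressor is $x=b_v/|b_v|$, where $v=\hat\theta^k_{<j}$. At the end of the stage, $\hat\theta_j^k$ is set to the sign of the sum $W_{kj}$ of its responses, with $\operatorname{sign}0=1$. Any remaining observations have $x=0$. The responses are pure noise, and the only dependence is in the choice of regressors.

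## 4 Technical details and proofs

Standard facts are collected in Sect. 4.5. Conditional expectations are taken to be linear on $\mathcal V$. A bounded subset of $\mathcal V$ is separable, so all suprema are measurable.

### 4.1 Proof of Theorem 1

By approximation we may take $\mathfrak F$ finite. Write $w=w(\sigma_n)$ and $\rho(f,g)=\sigma_n(f-g)^{1/2}$. Let $\mathcal T_j$ be the sets given by Lemma 3(iii), and let $f^j$ be a point of $\mathcal T_j$ nearest to $f$. Let $D$ be the supremum in the definition of $\Delta_n$, and fix $\Delta>\Delta_n$.

For $j\ge1$ and $(s,t)\in\mathcal T_j\times\mathcal T_{j-1}$, put $\alpha=(\rho(s,t)^2+\Delta)^{1/2}$ and $\lambda=2^{j/2}/\alpha$. Define

$$
\Xi=\sum_{j\ge1}\sum_{(s,t)}\exp\left\{\lambda Y_n(s-t)-\tfrac12\lambda^2Q_n(s-t)-3\cdot2^j\right\}.
$$

There are at most $4^{2^j}$ pairs at step $j$, so Lemma 4(i) gives $\mathbb E\,\Xi\le1$. Also $Q_n(s-t)\le\alpha^2(1+D/\Delta)$. Each term is at most $\Xi$, and therefore

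$$
Y_n(s-t)\le2^{j/2}\alpha\,\zeta,\qquad\zeta=3+\ln_+\Xi+\tfrac12(1+D/\Delta),\qquad\mathbb E\zeta\le5 .
$$

Summing along $f^0,f^1,\dots,f^J$ gives

$$
\mathbb E\sup_fY_n(f^J-f^0)\lesssim w+2^{J/2}\sqrt\Delta .
$$

The left side vanishes if $J=0$. Moreover, $f^0$ does not depend on $f$, and $\mathbb EY_n(f^0)=0$.

For the remainder, $\rho(f,f^J)\lesssim2^{-J/2}w$. A form $g$ with $\sigma_n(g)=0$ has $Y_n(g)=0$ almost surely. Expanding in a $\sigma_n$-orthonormal basis thus gives $\mathbb E\sup_{\sigma_n(g)\le1}Y_n(g)\le\sqrt d$, and so

$$
\mathbb E\sup_fY_n(f-f^J)\lesssim2^{-J/2}w\sqrt d .
$$

Choose $J$ with $2^J\le w\sqrt{d/\Delta}<2^{J+1}$ if $w\sqrt{d/\Delta}\ge2$, and $J=0$ otherwise. In both cases the total is $\lesssim w+\sqrt w\,(d\Delta)^{1/4}$. Letting $\Delta\downarrow\Delta_n$ proves (2). The second assertion follows from $w\le\sqrt d$ and $\Delta_n\le16$.

For the last assertion, let $\mu$ be the average of the laws of the $Z_i$, and put $\Gamma_\mu(g)=\int g^2d\mu$. Then $\sigma_n\le\Gamma_\mu$. Apply Lemma 5 to the span of $\mathcal V$ and the constants. It gives at most $4(d+1)$ points $z_l$ and weights $\omega_l\ge0$ with

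$$
\Gamma_\mu(g)\le\sum_l\omega_lg(z_l)^2,\qquad\sum_l\omega_l\le9 .
$$

Repeat each $z_l$ exactly $\lceil n\omega_l\rceil$ times. For $n\ge d$ this produces at most $17n$ points, which can be padded to 17 samples of size $n$. The sum of their forms $S_n$ dominates $\Gamma_\mu$. Lemma 3(i) finishes the proof. $\square$

### 4.2 Properties of the tree

*Proof of Lemma 1* Draw the $b_v$ independently from $N(0,I/m)$. By the chi-square tail bound, (i) fails with probability at most $2^{h+1}e^{-c_0m}$ for an absolute $c_0>0$. This is below $1/2$ when $\kappa$ is large.

Fix a subtree $T$. Let $A_T$ be the set of arrays $(a_v)_{v\in T}$ such that, for each $j$, the matrix with columns $a_v$, $v\in T_j$, has operator norm at most $2+\sqrt{|T_j|/m}$. By Lemma 6(i),

$$
\Pr\big((b_v)_{v\in T}\in A_T\big)\ge1-he^{-m/2}\ge1/2 .
$$

By Lemma 6(ii), the squared Euclidean distance from $(b_v)_{v\in T}$ to $A_T$ exceeds $6|T|/m$ with probability at most $e^{-3|T|}$. There are at most $4^t$ subtrees with $t$ nodes, and $\sum_{t\ge1}4^te^{-3t}<1/4$. So, with positive probability, (i) holds and all these distances are small. Take $(a_v)$ to be the nearest point of $A_T$, and use $(2+\sqrt x)^2\le8(1+x)$. $\square$

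*Proof of Lemma 2* For a node $v$ of level $j$, let $I_v$ be the indicator that $\theta$ passes through $v$. Put

$$
p_v=\mathbb EI_v,\qquad s_v=\mathbb E[\theta_j\gamma_jI_v].
$$

Discard the nodes with $p_v=0$. For an array $c=(c_v)$ of vectors in $\mathbb R^m$, define the seminorm

$$
\Lambda(c)=\Big(\sum_j\Big\|\sum_{v\text{ of level }j}s_vc_v'\Big\|_F^2\Big)^{1/2}.
$$

We must show that $\Lambda(b)\lesssim1$.

*Step 1: two bounds on $\Lambda$.* The inner sum equals $\mathbb E[\gamma_j\theta_jc_{\theta_{<j}}']$, and the coordinates of $\gamma_j$ are orthonormal in $L_2$. Bessel's inequality gives

$$
\Lambda(c)^2\le\sum_vp_v|c_v|^2. \tag{4}
$$

Next, let $c$ be supported on a set $G$ of nodes, and let $t_v>0$. The inequality $\|AB\|_F\le\|A\|_F\|B\|_{op}$ gives

$$
\Lambda(c)^2\le\max_j\Big\|\sum_{v\in G\text{ of level }j}t_vc_vc_v'\Big\|_{op}\ \sum_{v\in G}\frac{|s_v|^2}{t_v}. \tag{5}
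$$

*Step 2: an entropy bound.* Write $\gamma=(\gamma_1,\dots,\gamma_h)$. For an event $A$ of positive probability and $x=\mathbb E[\gamma\mid A]$, Jensen's inequality gives

$$
e^{|x|^2}\le\mathbb E[e^{\langle x,\gamma\rangle}\mid A]\le e^{|x|^2/2}/\Pr(A).
$$

Hence $|x|^2\le2\ln(1/\Pr(A))$. Since $\theta$ takes at most $2^h$ values, $\bar\gamma=\mathbb E[\gamma\mid\theta]$ satisfies $\mathbb E|\bar\gamma|^2\le2h\ln2$. By the Cauchy–Schwarz inequality, $|s_v|^2\le p_v\mathbb E[|\bar\gamma_j|^2I_v]$. Therefore

$$
\sum_v\frac{|s_v|^2}{p_v}\le2h. \tag{7}
$$

*Step 3: nodes of comparable probability.* For $l\ge0$, let $G_l=\{v:2^{-l-1}<p_v\le2^{-l}\}$. We claim that

$$
\sum_{v\in G_l}|s_v|^2\lesssim2^{-l/2}. \tag{8}
$$

A node of $G_l$ has at most one child in $G_l$, so $G_l$ splits into disjoint maximal descending chains. Since $p_v$ decreases along paths, the top of one chain cannot be an ancestor of the top of another. The events of passing through the tops are thus disjoint, and there are at most $2^{l+1}$ chains.

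Fix a chain and let $\beta^2$ be the sum of $|s_v|^2$ over it. Writing $j(v)$ for the level of $v$,

$$
\beta^2=\mathbb E\sum_{v\text{ in the chain}}\theta_{j(v)}I_v\langle\gamma_{j(v)},s_v\rangle. \tag{9}
$$

Let $\epsilon_v$ be the sign leading from $v$ to the next node of the chain, with $\epsilon_v=1$ at the last node. The variables $\epsilon_v\langle\gamma_{j(v)},s_v\rangle$ are independent centered Gaussians with total variance $\beta^2$. Let $M$ be their largest absolute partial sum. Doob's inequality gives $(\mathbb EM^4)^{1/4}\lesssim\beta$.

The sum in (9) vanishes unless $\theta$ passes through the top of the chain, an event of probability at most $2^{-l}$. On that event it is one of the partial sums, except that its last term may have the opposite sign. It is therefore at most $3M$. Hölder's inequality gives $\beta^2\lesssim2^{-3l/4}\beta$, that is, $\beta^2\lesssim2^{-3l/2}$. Summing over the chains proves (8).

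*Step 4: decomposition.* The set $T^l=\{v:p_v>2^{-l-1}\}$ is a subtree containing $G_l$, and $|T_j^l|\le2^{l+1}$. Each node satisfies $\sum_{l:\,v\in T^l}2^{-l}\le4p_v$. The $p_v$ sum to one on each level, so

$$
\sum_l2^{-l}|T^l_j|\le4,\qquad\sum_l2^{-l}|T^l|\le4h. \tag{10}
$$

For $v\in G_l$, write $b_v=a_v+e_v$ using the decomposition that Lemma 1 attaches to $T^l$. By (4) and (10),

$$
\Lambda(e)^2\le\sum_l2^{-l}\,\frac{6|T^l|}m\le\frac{24h}m .
$$

If $2^l\le m$, then $|T_j^l|/m\le2$. Use (5) with $G=G_l$ and $t_v=1$, together with (8). This gives $\Lambda(a1_{G_l})\lesssim2^{-l/4}$, which is summable in $l$.

Finally, let $G$ be the union of the $G_l$ with $2^l>m$. For every $j$, Lemma 1 and (10) give

$$
\Big\|\sum_{v\in G\text{ of level }j}p_va_va_v'\Big\|_{op}\le8\sum_{l:\,2^l>m}2^{-l}\Big(1+\frac{|T_j^l|}m\Big)\le\frac{48}m .
$$

Now (5) with $t_v=p_v$, and (7), yield $\Lambda(a1_G)^2\le96h/m$. Since $h\le m$, the triangle inequality gives $\Lambda(b)\lesssim1$. $\square$

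### 4.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2* Take $d_0=32\kappa$ and

$$
r=\min\left\{\lfloor P^2\rfloor,\Big\lfloor\frac d{32\kappa}\Big\rfloor\right\},\qquad h=\Big\lfloor\sqrt{\frac d{2\kappa r}}\Big\rfloor .
$$

Then $r\asymp P^2$, $h\ge4$ and $N=rh\asymp P\sqrt d$. The class (3) has dimension at most $\kappa rh^2\le d/2$. In particular, $N\le n$ when $n\ge d$.

*Penalties.* Let $\mu$ be any probability measure on the sample space. Let $\mu_k$ be the mass of the observations with first coordinate $k$. Let $A_{kj}$ be the nonnegative square root of the integral of $xx'$ over the observations with indices $(k,j)$. Then $\sum_j\|A_{kj}\|_F^2\le\mu_k$.

The Gaussian process with variance $\Gamma_\mu$ can be written as

$$
\boldsymbol\theta\mapsto\frac12\sum_{k,j}\langle u_j(\theta^k),A_{kj}\gamma_{kj}\rangle ,
$$

with independent standard Gaussian vectors $\gamma_{kj}$. Its maximum splits over $k$. If $\theta^k$ is the maximizing path in copy $k$, the Cauchy–Schwarz inequality and Lemma 2 give

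$$
\mathbb E\sum_j\langle u_j(\theta^k),A_{kj}\gamma_{kj}\rangle=\sum_j\operatorname{tr}\big(A_{kj}\,\mathbb E[\gamma_{kj}u_j(\theta^k)']\big)\lesssim\sqrt{\mu_k}.
$$

Summing over $k$,

$$
w(\Gamma_\mu)\lesssim\sqrt r\le P\qquad\text{for every }\mu. \tag{11}
$$

Every $S_n$ is of the form $\Gamma_\mu$, and every $\sigma_n$ is dominated by such a form. So (11) bounds all three penalties.

*Estimation error.* Consider the process of Sect. 3. Each regressor is determined by the past and each response is a fresh fair sign. Hence $\mathcal R(f_{\boldsymbol\theta})=0$ for all $\boldsymbol\theta$. At the realized paths, Lemma 1(i) gives

$$
Y_n(f_{\hat{\boldsymbol\theta}})\ge\frac1{4\sqrt n}\sum_{k,j}|W_{kj}|\ge0 .
$$

The $|W_{kj}|$ are independent. Their mean is at least $\sqrt{L/2}$ by Khintchine's inequality, so their variance is at most $L/2$. By Cantelli's inequality, their sum falls below half its mean with probability at most $1/(1+N/4)\le1/2$. Since $L\ge n/(2N)$, the event

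$$
\mathcal A=\Big\{\max_{\boldsymbol\theta}Y_n(f_{\boldsymbol\theta})\ge\sqrt N/16\Big\} \tag{12}
$$

has probability at least $1/2$. Now $\sqrt N\asymp d^{1/4}\sqrt P$. Dividing the class by the absolute constant in (11), taken to be at least one, proves the theorem. $\square$

*Proof of Corollary 1* For the upper bound, take an empirical risk minimizer, to arbitrary accuracy. Its excess risk is at most $n^{-1/2}[\sup_fY_n(f)+\sup_f(-Y_n(f))]$. Apply Theorem 1 to $\mathfrak F$ and to $-\mathfrak F$, which have the same penalties.

For the lower bound, add to the class (3) the constant function $f_0=-\eta$, where $\eta=\sqrt{N/n}/32$. This adds at most one to the dimension and at most two to the penalty. A final division by an absolute constant therefore gives $\overline{pen}_n\le P$.

Fix a rule, and let $\phi$ be the probability that it selects $f_0$ under the process of Sect. 3. Under this process $\mathcal R(f_{\boldsymbol\theta})=0$, so the expected excess risk is $\eta(1-\phi)$.

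Now regard each possible sample of that process as a deterministic process, for which $\mathcal R=\mathcal R_n$. If the sample lies in the event (12), some $f_{\boldsymbol\theta}$ has risk at most $-2\eta$. Selecting $f_0$ then costs at least $\eta$. Averaging over the samples shows that one of these deterministic processes has expected excess risk at least $\eta(\phi-1/2)$. The larger of the two lower bounds is at least $\eta/4$. $\square$

### 4.4 Proof of Theorem 3 and Corollary 2

The proof combines greedy maximization of a determinant with the method of mixtures. Both are familiar from self-normalized bounds (de la Peña et al. 2004; Abbasi-Yadkori et al. 2011). We use them to build one nonrandom form that serves all samples with a small bootstrap penalty.

*Proof of Theorem 3* Fix $1\le P\le2\sqrt d$ and put $A=(Pd\ln d)^{1/3}$. Let $\mathcal Q$ be the compact set of nonnegative forms $q$ on $\mathcal V$ with $q(g)\le\|g\|_\infty^2$ and $w(q)\le P$. If $pen_n\le P$, then $S_n\in\mathcal Q$.

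*Step 1: a reference form.* By John's theorem there is a form $\Sigma_0$ with

$$
\|g\|_\infty^2/d^2\le\Sigma_0(g)\le\|g\|_\infty^2/d .
$$

Lemma 3(i) gives $w(\Sigma_0)\le1$. Define $\Sigma_j=\Sigma_{j-1}+q_j$, where $q_j$ maximizes $\det(\Sigma_{j-1}+q)$ over $\mathcal Q$. Take $k=\lceil(d\ln d/P^2)^{1/3}\rceil$. The number being rounded exceeds $1/2$, so $kP\le2A$.

We have $\Sigma_k\le(1+kd^2)\Sigma_0$. Hence one of the first $k$ increments of $\ln\det\Sigma_j$ is at most $d\ln(1+kd^2)/k\lesssim A^2$. Let $\Sigma$ be the form just before that increment. Then

$$
w(\Sigma)\le kP\le2A,\qquad\sup_{q\in\mathcal Q}\ln\frac{\det(\Sigma+q)}{\det\Sigma}\lesssim A^2. \tag{13}
$$

*Step 2: mixing.* Let $\mathcal B=\{g\in\mathcal V:\|g\|_\infty\le\sqrt n/4\}$ and $R=S_n+\Sigma$. Define

$$
\Xi=\int_{2\mathcal B}e^{Y_n(g)-R(g)}dg\Big/\int_{\mathcal V}e^{-\Sigma(g)}dg .
$$

Lemma 4(ii) gives $\mathbb E\,\Xi\le1$.

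Under the Gaussian density proportional to $e^{-R}$, the mean of $\|g\|_\infty^2\le d^2R(g)$ is at most $d^3/2$. Since $n\ge16d^3$, Markov's inequality shows that $\mathcal B$ has probability at least $1/2$ under this density. For $u\in\mathcal B$, restrict the numerator of $\Xi$ to $u+\mathcal B$. By the symmetry of $\mathcal B$, dropping the terms linear in $g-u$ can only decrease the integral. Thus

$$
\Xi\ge\frac12\,e^{Y_n(u)-R(u)}\Big(\frac{\det\Sigma}{\det R}\Big)^{1/2}.
$$

Let $t>0$ and $B=(A^2+t)^{1/2}$. By (13), outside an event of probability at most $e^{-t}$,

$$
pen_n\le P\quad\Longrightarrow\quad Y_n(u)\le R(u)+C_1B^2\ \text{ for all }u\in\mathcal B, \tag{14}
$$

where $C_1$ is absolute.

*Step 3: a net.* By (13) and Lemma 3(ii), there is a subset of $\mathfrak F$ of log-cardinality $\lesssim A^2$ such that each $f$ has a member $\tilde f$ with $\Sigma(f-\tilde f)\le1$. By Azuma's inequality, $|Y_n|\lesssim B$ on this subset, outside another event of probability at most $e^{-t}$.

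We have $R(f-\tilde f)\le5$. If $B\le\sqrt n/8$, apply (14) to $u=\pm B(f-\tilde f)$ to obtain $|Y_n(f-\tilde f)|\lesssim B$. If $B>\sqrt n/8$, use $|Y_n(f)|\le2\sqrt n\le16B$. So, outside an event of probability at most $2e^{-t}$, the inequality $pen_n\le P$ implies $\sup_f|Y_n(f)|\lesssim A+\sqrt t$.

Finally, $pen_n\le\sqrt d$. Take a union over the $J\lesssim\ln d$ values $P=1,2,4,\ldots\le2\sqrt d$, with $t=\tau+\ln(2J)$. Use the smallest such $P$ that is at least $pen_n$. It satisfies $P\le2(1+pen_n)$, and $\ln(2J)\lesssim A^2$. $\square$

*Proof of Corollary 2* Apply Theorem 3 to each model with $\tau+\ln K$ in place of $\tau$. On the resulting event,

$$
\sqrt n\,|\mathcal R(f)-\mathcal R_n(f)|\le p_k+C\sqrt{\tau+\ln K}
$$

for all $k$ and $f\in\mathfrak F_k$. Use this once for $\hat f$ and once for the comparator, together with the definition of $\hat f$. $\square$

### 4.5 Supplementary lemmata

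**Lemma 3** *Suppose Condition 1 holds, and let $q,q'$ be nonnegative forms on $\mathcal V$.*

(i) *$w$ is continuous and nondecreasing, $w(q+q')\le w(q)+w(q')$, and $w(q)\le\sqrt d\,\sup_fq(f)^{1/2}$.*

(ii) *$\mathfrak F$ contains an $\epsilon$-net for the distance $q(f-g)^{1/2}$ of log-cardinality $\lesssim w(q)^2/\epsilon^2$.*

(iii) *If $\mathfrak F$ is finite, there are $\mathcal T_j\subset\mathfrak F$ with $|\mathcal T_0|=1$ and $|\mathcal T_j|\le2^{2^j}$ such that*

$$
\sup_f\sum_{j\ge0}2^{j/2}\min_{g\in\mathcal T_j}q(f-g)^{1/2}\lesssim w(q).
$$

Part (i) follows from the representation $\mathbb G_q(f)=\langle q^{1/2}f,\gamma\rangle$, addition of independent processes, and the Cauchy–Schwarz inequality. Part (ii) is Sudakov's minoration and part (iii) is the majorizing measure theorem (Talagrand 2014, Chap. 2).

**Lemma 4** *Let $g\in\mathcal V$.*

(i) *$\mathbb E\exp\{Y_n(g)-Q_n(g)/2\}\le1$.*

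(ii) *If $\|g\|_\infty\le\sqrt n/2$, then $\mathbb E\exp\{Y_n(g)-S_n(g)\}\le1$.*

*Proof* For (i), which is due to Delyon (2009), use $e^{x-x^2/6}\le1+x+x^2/3$. This holds because the logarithm of the ratio of the right side to the left vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. With $x=\xi_i(g)/\sqrt n$ it gives $\mathbb E_{i-1}e^{x-x^2/6}\le e^{\mathbb E_{i-1}x^2/3}$.

For (ii), use $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. With $x=g(Z_i)/\sqrt n$ it gives $\mathbb E_{i-1}e^{-x-x^2}\le e^{-\mathbb E_{i-1}x}$. In both cases, iterate over $i$. $\square$

**Lemma 5** *Let $\mu$ be a probability measure and $\mathcal W$ a space of bounded measurable functions of dimension $D$. There are at most $4D$ points $z_l$ and weights $\omega_l\ge0$ such that*

$$
\int g^2d\mu\le\sum_l\omega_lg(z_l)^2\le9\int g^2d\mu,\qquad g\in\mathcal W .
$$

Carathéodory's theorem reduces this to finitely supported $\mu$. That case is Theorem 3.1 of Batson et al. (2012).

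**Lemma 6** *Let $x>0$.*

(i) *An $m\times t$ matrix of independent standard Gaussians has operator norm greater than $\sqrt m+\sqrt t+x$ with probability at most $e^{-x^2/2}$.*

(ii) *If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector lies at distance greater than $x$ from it with probability at most $e^{-x^2/2}$.*

Part (i) is Theorem II.13 of Davidson and Szarek (2001). Part (ii) follows from the Gaussian isoperimetric inequality.
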